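\documentclass{svjour3}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmicx,algpseudocode}

\title{Extremality of Bessel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Let $P_{-1}=P_0=1$ and $P_{i+1}=c_ixP_i+P_{i-1}$ with $c_i>0$. The choice $c_i=2i+1$ gives the Bessel polynomials, whose collocation matrices at increasing positive nodes are known to be totally positive. We prove that this choice is extremal. If the collocation matrices of all orders at all such nodes are totally positive, then $c_i/(2i+1)$ is constant or strictly increasing and, with the normalization $c_0=1$, each of their minors is at least the corresponding minor of the Bessel matrix. For a fixed order we find the best lower bounds for $c_i/c_{i-1}$, which are attained by the element values of the Butterworth filter. We also describe all the sequences that give total positivity in every order. In contrast, the reversed polynomials have strictly totally positive collocation matrices at these nodes for all $c_i>0$. We compute their bidiagonal decomposition to high relative accuracy at the optimal quadratic cost.
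\end{abstract}

\section{Introduction}

The Bessel polynomials $B_i$ appear in the study of spherical waves, in the Pad\'e approximation of the exponential function and in the design of delay networks (see \cite{G}). They are the case $c_i=2i+1$ of the recurrence
\begin{equation}\label{rec}
P_{-1}=P_0=1,\qquad P_{i+1}(x)=c_i\,xP_i(x)+P_{i-1}(x),\quad c_i>0,\quad i=0,1,\ldots
\end{equation}
In Electrical Engineering, \eqref{rec} describes a ladder of inductors and capacitors with values $c_i$, terminated by a unit resistor (see \cite{We}). We shall therefore call the $P_i$ \emph{ladder polynomials}. The \emph{reverse ladder polynomials} $R_i(x)=x^iP_i(1/x)$ also occur in the Routh approximation of stable systems \cite{HF}.

A matrix is \emph{totally positive} (TP) if it has no negative minor, and \emph{strictly totally positive} (STP) if every minor is positive. Delgado, Orera and Pe\~na \cite{DOP} proved that the collocation matrices of the Bessel polynomials and of the reverse Bessel polynomials at increasing positive nodes are STP. They also obtained their bidiagonal decompositions to high relative accuracy (HRA), by means of a product algorithm of cubic cost. Wronskian matrices of Bessel polynomials were later treated in \cite{MPR}, and the decomposition of a general polynomial collocation matrix was expressed through Schur polynomials in \cite{DMR}. A parametric TP extension of the coefficient triangle of the reverse Bessel polynomials is given in \cite{Zhu}. For the related total positivity of Hurwitz matrices, which holds for arbitrary positive Routh parameters, see \cite{Ho,Dy}.

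Here we ask how far the two theorems of \cite{DOP} extend when the numbers $2i+1$ are changed. Although they have parallel proofs, the answers are opposite. For the polynomials $P_i$, total positivity of all collocation matrices of order $n+1$ at increasing positive nodes forces
\begin{equation}\label{main}
\frac{c_i}{c_{i-1}}\ \ge\ \frac{\sin\frac{(2i+1)\pi}{2n}}{\sin\frac{(2i-1)\pi}{2n}},\qquad 1\le i\le n-1,
\end{equation}
and the Butterworth ladder attains all these bounds simultaneously. If total positivity holds for every $n$ and $c_0=1$, then the bidiagonal decomposition of the Bessel coefficient matrix found in \cite{DOP} is an entrywise lower bound for that of the ladder. Consequently, the Bessel matrices minimize all minors at once. Moreover, changing finitely many of the numbers $2i+1$, in either direction, always destroys total positivity in some order. For the polynomials $R_i$, on the other hand, no condition beyond $c_i>0$ is needed, and the cubic cost can be lowered to quadratic. We are not aware of earlier necessary conditions of this kind or of an earlier quadratic HRA construction for reverse Bessel matrices.

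Several ingredients are classical. The quadratic relation between minors that we use is a Frobenius identity of the Pad\'e table \cite{Gr}, and its form in terms of ratios is known as a $Y$-system \cite{KNS}. Products of sines appear in other extremal problems for Toeplitz minors in \cite{Sch,Ri}. Our lower bounds come from two maximum principles for these ratios, the second of which ends with an argument on chain sequences (see \cite{Wa}).

Section 2 collects the facts on total positivity that we need. Section 3 derives the relations between the minors of the coefficient matrix, and Section 4 proves the lower bounds. In Section 5 we find all the sequences that give total positivity in every order. Section 6 is devoted to the reverse polynomials, and Section 7 contains exact examples.

\section{Auxiliary results}\label{sec.aux}

Rows and columns are numbered from $0$. The submatrix of $A$ with rows in $I$ and columns in $K$ is $A[I|K]$, an empty determinant equals $1$, and $J=\mathrm{diag}(1,-1,1,\ldots)$.

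Neville elimination (NE) clears the columns of a matrix one after another, subtracting from each row a multiple of the row just above it. When the minors with consecutive rows and initial columns are nonzero, no row exchanges occur, and the pivots and multipliers are
\begin{equation}\label{piv}
p_{ik}=\frac{\det A[i-k,\ldots,i\,|\,0,\ldots,k]}{\det A[i-k,\ldots,i-1\,|\,0,\ldots,k-1]}\quad(k\le i),\qquad
m_{ik}=\frac{p_{ik}}{p_{i-1,k}}\quad(k<i)
\end{equation}
(see \cite{GP}). Parts (i)--(iii) of the next result are in Sections 2 and 3 of \cite{A}, and part (iv) is in Section 4 of \cite{GP}.

\begin{theorem}\label{known}
Let $A$ be a nonsingular matrix.
\begin{itemize}
\item[(i)] If $A$ is TP and $V$ is STP, then $VA$ is STP.
\item[(ii)] $A$ is TP if and only if $JA^{-1}J$ is TP.
\item[(iii)] If $A$ is lower triangular and $\det A[I|0,\ldots,k-1]\ge0$ for all $k$ and all $I$ with $k$ elements, then $A$ is TP.
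\item[(iv)] If the NE of $A$ and of $A^T$ can be performed without row exchanges and with positive pivots, then $A$ is STP.
\end{itemize}
\end{theorem}

A nonsingular TP matrix $A$ is a product of unit lower bidiagonal matrices, a diagonal matrix and unit upper bidiagonal matrices \cite{GP2}. As in \cite{K}, the parameters of this product are stored in a matrix $\mathcal{BD}(A)$. Its $(i,j)$ entry is $m_{ij}$ if $i>j$, it is $p_{ii}$ if $i=j$, and it is the $(j,i)$ multiplier of the NE of $A^T$ if $i<j$. By the Cauchy--Binet formula, each minor of $A$ is a fixed polynomial with nonnegative coefficients in the entries of $\mathcal{BD}(A)$.

We use the usual sufficient condition for HRA: apart from subtractions of input data, the algorithm only multiplies, divides and adds numbers of the same sign. From $\mathcal{BD}(A)$ to HRA, the algorithms of \cite{K} give to HRA the eigenvalues, the singular values and the inverse of $A$, as well as the solution of $Ax=b$ when the signs of $b$ alternate.

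We shall also need the theorem of Aissen, Edrei, Schoenberg and Whitney \cite{AESW,E}.

\begin{theorem}\label{aesw}
Let $g(x)=\sum_{k\ge0}g_kx^k$ with $g_0=1$, and put $g_k=0$ for $k<0$. The matrix $(g_{r-s})_{r,s\ge0}$ is TP if and only if
\[
g(x)=e^{\gamma x}\prod_{k\ge1}\frac{1+\alpha_kx}{1-\beta_kx},\qquad \gamma,\alpha_k,\beta_k\ge0,\quad \sum_k(\alpha_k+\beta_k)<\infty .
\]
\end{theorem}

\section{Ladder polynomials and matrices}

Let $c=(c_i)_{i\ge0}$ be a positive sequence. If only $c_0,\ldots,c_{n-1}$ are given, we extend them by arbitrary positive numbers. The polynomial $P_i(x)=\sum_ka_{ik}x^k$ of \eqref{rec} has degree $i$, constant term $1$ and leading coefficient
\[
\ell_i=c_0c_1\cdots c_{i-1}\qquad(\ell_0=1).
\]
We write $A=(a_{ik})_{i,k\ge0}$ and $A_n=(a_{ik})_{0\le i,k\le n}$. These matrices are lower triangular.

\begin{definition}
For nodes $0<t_0<\cdots<t_n$, we call $M=(P_j(t_i))_{0\le i,j\le n}$ a \emph{ladder matrix}, and a \emph{Bessel matrix} if $c_i=2i+1$. The system $(P_0,\ldots,P_n)$ is \emph{TP} if $M$ is TP for every choice of such nodes. The sequence $c$ is \emph{admissible} if $(P_0,\ldots,P_n)$ is TP for every $n$.
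\end{definition}

A standard argument transfers this property to the coefficient matrix.

\begin{lemma}\label{coef}
The system $(P_0,\ldots,P_n)$ is TP if and only if $A_n$ is TP. In that case its ladder matrices are STP.
\end{lemma}
\begin{proof}
We have $M=VA_n^T$, where the Vandermonde matrix $V=(t_i^j)$ is STP. If $A_n$ is TP, then $M$ is STP by Theorem \ref{known} (i). Conversely, let $I$ have $k$ elements. The quotient of $\det M[0,\ldots,k-1|I]$ by $\prod_{r<s<k}(t_s-t_r)$ is the determinant of the divided differences $P_j[t_0,\ldots,t_r]$, $r<k$, $j\in I$. It tends to $\det A[I|0,\ldots,k-1]$ as the nodes tend to $0$. Hence Theorem \ref{known} (iii) applies. \qed
\end{proof}

The reverse polynomials are monic, satisfy $R_i(0)=\ell_i$ and obey
\begin{equation}\label{recR}
R_{-1}=1/x,\quad R_0=1,\qquad R_{i+1}=c_iR_i+x^2R_{i-1}.
\end{equation}
By induction, $R_{i+1}(x)R_i(-x)-R_i(x)R_{i+1}(-x)=2(-1)^ix^{2i+1}$. So the Taylor series of $R_i(x)/R_i(-x)$ converge coefficientwise to a formal series $f(x)=\sum_{k\ge0} f_kx^k$, and
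\begin{equation}\label{pade}
R_i(-x)f(x)-R_i(x)=\frac{2(-1)^i}{\ell_{i+1}}\,x^{2i+1}+O(x^{2i+2}).
\end{equation}
We call $f$ the \emph{series of $c$}, and we put $H=(f_{r+s+1})_{r,s\ge0}$. The minors of $A$ that appear in its NE will be denoted by
\[
\Delta_{ij}=\det A[j,\ldots,i-1\,|\,0,\ldots,i-j-1],\qquad 0\le j\le i.
\]
Thus $\Delta_{jj}=\Delta_{j+1,j}=1$ and $\Delta_{i0}=\ell_0\cdots\ell_{i-1}$. We also put $\Delta_{i,-1}=0$.

The following lemma relates these minors to $f$ and to each other.

\begin{lemma}\label{minors}
For every positive sequence $c$ the following properties hold.
\begin{itemize}
\item[(i)] If $I=\{i_0<\cdots<i_{j-1}\}$, then
\begin{equation}\label{hank}
\det(f_{i_r+j-s})_{0\le r,s<j}=\frac{2^j}{\ell_1\cdots\ell_j}\det (JA^{-1}J)[I\,|\,0,\ldots,j-1].
\end{equation}
In particular, for $0\le j\le i$,
\begin{equation}\label{toep}
T_{ij}:=\det(f_{i+r-s})_{0\le r,s<j}=\frac{2^j\,\Delta_{ij}}{(\ell_0\cdots\ell_{i-1})(\ell_1\cdots\ell_j)}.
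\end{equation}
\item[(ii)] For $0\le j<i$,
\begin{equation}\label{quad}
\Delta_{ij}^2=\frac{\Delta_{i+1,j}\Delta_{i-1,j}}{c_{i-1}}+\frac{\Delta_{i,j+1}\Delta_{i,j-1}}{c_j}.
\end{equation}
\item[(iii)] If $A_n$ is TP, then $\Delta_{ij}>0$ for $0\le j\le i\le n$.
\end{itemize}
\end{lemma}

\begin{proof}
\begin{itemize}
\item[(i)] The coefficient of $x^{i+1+r}$ on the left of \eqref{pade} is $\sum_s(-1)^{i-s}a_{is}f_{s+r+1}$, which is the $(i,r)$ entry of $U=JAJH$. So $U$ is upper triangular, with diagonal entries $2(-1)^i/\ell_{i+1}$. From $H=(JA^{-1}J)U$ we get
\[
\det H[I|0,\ldots,j-1]=\frac{(-1)^{j(j-1)/2}\,2^j}{\ell_1\cdots\ell_j}\det (JA^{-1}J)[I|0,\ldots,j-1].
\]
Reversing the columns on the left gives \eqref{hank}. For $I=\{i-j,\ldots,i-1\}$, Jacobi's formula for the minors of $A_{i-1}^{-1}$ shows that the minor on the right is $\Delta_{ij}/(\ell_0\cdots\ell_{i-1})$. This proves \eqref{toep}.

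\item[(ii)] For $j=0$, \eqref{quad} says that $\ell_i=c_{i-1}\ell_{i-1}$. For $j\ge1$, insert \eqref{toep} in the Desnanot--Jacobi identity $T_{ij}^2=T_{i+1,j}T_{i-1,j}+T_{i,j+1}T_{i,j-1}$.

\item[(iii)] Suppose that $\Delta_{ij}=0$ with $i\le n$ and with $k=i-j$ as small as possible. Then $k\ge2$ and $\Delta_{i,j+1}>0$. Rows $j,\ldots,i-1$ of $A_n$ form a matrix of rank $k$ whose first $k-1$ columns are independent. Hence
\[
d=\det A[j,\ldots,i-1\,|\,0,\ldots,k-2,l]>0
\]
for some $l$ with $k\le l\le n$. Apply the Desnanot--Jacobi identity to $N=A[j,\ldots,i\,|\,0,\ldots,k-1,l]$, deleting its first and last rows and its last two columns. Since $\Delta_{ij}=0$, the result is
\[
\Delta_{i,j+1}\det N=-d\,\Delta_{i+1,j+1}.
\]
All four determinants are minors of $A_n$, and so $\Delta_{i+1,j+1}=0$. Now \eqref{quad} at $(i,j+1)$ gives $\Delta_{i,j+1}=0$, a contradiction. \qed
\end{itemize}
\end{proof}

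Assume that $A_n$ is TP, and adopt the convention $\Delta_{j,j+1}=c_j/2$. For $1\le i\le n$ and $0\le j\le i$, define
\[
Y_{ij}=\frac{\Delta_{i+1,j}\Delta_{i-1,j}}{c_{i-1}\Delta_{ij}^2},\qquad
Z_{ij}=\frac{\Delta_{i,j+1}\Delta_{i,j-1}}{c_j\Delta_{ij}^2}.
\]
These numbers are nonnegative, with $Y_{ij}>0$ for $i<n$ and $Z_{ij}>0$ for $j>0$. By \eqref{quad} and our conventions,
\begin{equation}\label{bdry}
Y_{ij}+Z_{ij}=1,\qquad Z_{i0}=0,\qquad Y_{ii}=Z_{ii}=\tfrac12 .
\end{equation}
For $1\le j\le i\le n-1$, define also
\[
X_{ij}=\frac{\Delta_{i+1,j+1}\,\Delta_{i-1,j}\,\Delta_{i,j-1}}{\Delta_{i-1,j-1}\,\Delta_{i+1,j}\,\Delta_{i,j+1}}>0.
\]
Substituting the definitions and cancelling, we obtain
\begin{align}
X_{ij}&=\frac{Y_{ij}Z_{i+1,j}}{Z_{ij}Y_{i,j-1}},&&1\le j\le i\le n-1,\label{X1}\\
X_{ij}&=\frac{Z_{ij}Y_{i,j+1}}{Y_{ij}Z_{i-1,j}},&&1\le j<i\le n-1.\label{X2}
\end{align}
Since $X_{ii}=c_{i-1}/c_i$, formula \eqref{X1} contains the relation
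\begin{equation}\label{ratio}
\frac{c_i}{c_{i-1}}=\frac{Y_{i,i-1}}{Z_{i+1,i}},\qquad 1\le i\le n-1.
\end{equation}

\section{Lower bounds for totally positive ladder matrices}

Let $\Omega_n=\{(i,j):1\le j<i\le n-1\}$. The \emph{neighbors} of $(i,j)$ are $(i\pm1,j)$ and $(i,j\pm1)$, and any two points of $\Omega_n$ are joined by a chain of neighbors in $\Omega_n$. We begin with a local maximum principle.

\begin{lemma}\label{maxp}
Let $A_n$ be TP, let $\rho\ge1$, and let either $s_k=\sin(k\pi/n)$ for all $k$ or $s_k=k$ for all $k$. Put
\[
E^{\rho}_{ij}=\rho s_jY_{ij}-s_iZ_{ij}.
\]
If $E^\rho$ vanishes at a point of $\Omega_n$ and is nonnegative at its four neighbors, then $\rho=1$ and $E^\rho$ vanishes at the four neighbors.
\end{lemma}

\begin{proof}
By \eqref{bdry}, the inequality $E^\rho_{kl}\ge0$ is equivalent to each of
\begin{equation}\label{equiv}
(s_k+\rho s_l)Y_{kl}\ge s_k,\qquad (s_k+\rho s_l)Z_{kl}\le \rho s_l,
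\end{equation}
and the same is true for the corresponding equalities. At the given point $(i,j)$ we have $Y_{ij}/Z_{ij}=s_i/(\rho s_j)$. Equating \eqref{X1} and \eqref{X2}, and using \eqref{equiv} at the neighbors, we get
\begin{equation}\label{chain}
\frac1{D_1}\le\frac{Y_{i,j+1}Y_{i,j-1}}{s_i^2}=\frac{Z_{i+1,j}Z_{i-1,j}}{\rho^2s_j^2}\le\frac1{D_2},
\end{equation}
where
\[
D_1=(s_i+\rho s_{j+1})(s_i+\rho s_{j-1})>0,\qquad D_2=(s_{i+1}+\rho s_j)(s_{i-1}+\rho s_j)>0.
\]
Both sequences $(s_k)$ satisfy $s_{k-1}s_{k+1}=s_k^2-s_1^2$ and $s_{k-1}+s_{k+1}=\kappa s_k$ with $\kappa$ independent of $k$. Therefore $D_2-D_1=(\rho^2-1)s_1^2$. As \eqref{chain} gives $D_2\le D_1$, we conclude that $\rho=1$ and $D_1=D_2$. Then each of the four inequalities used in \eqref{chain} is an equality. \qed
\end{proof}

Theorem \ref{finite} gives the best lower bounds for the ratios $c_i/c_{i-1}$ in a fixed order. Up to a factor $2$, the numbers in part (iii) are the element values of the Butterworth filter of order $n$ with equal terminations (see \cite{We}).

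\begin{theorem}\label{finite}
Let $n\ge2$ and $c_0,\ldots,c_{n-1}>0$.
\begin{itemize}
\item[(i)] If $(P_0,\ldots,P_n)$ is TP, then the inequalities \eqref{main} hold.
\item[(ii)] If, in addition, equality holds in \eqref{main} for one index, then it holds for all $i\le n-2$.
\item[(iii)] For $c_i=\sin\frac{(2i+1)\pi}{2n}$, $0\le i\le n-1$, the system $(P_0,\ldots,P_n)$ is TP. Hence none of the bounds \eqref{main} can be increased.
\end{itemize}
\end{theorem}

\begin{proof}
\begin{itemize}
\item[(i)] Take $s_k=\sin(k\pi/n)$. A pair $(i,j)\notin\Omega_n$ at which $E^\rho$ is defined has $j=0$, $j=i$ or $i=n$. In the three cases $E^\rho_{ij}\ge0$ for every $\rho\ge1$, by \eqref{bdry} and $s_0=s_n=0$. Suppose that $E^1$ is negative somewhere in $\Omega_n$. Then
\[
\rho=\max_{(i,j)\in\Omega_n}\frac{s_iZ_{ij}}{s_jY_{ij}}>1 .
\]
For this $\rho$, the array $E^\rho$ is nonnegative and vanishes at a point of $\Omega_n$, which contradicts Lemma \ref{maxp}. Hence
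\begin{equation}\label{Esin}
Y_{ij}\sin\frac{j\pi}n\ \ge\ Z_{ij}\sin\frac{i\pi}n,\qquad 1\le i\le n,\quad 0\le j\le i.
\end{equation}
By \eqref{equiv}, $Y_{i,i-1}\ge s_i/(s_{i-1}+s_i)$ and $Z_{i+1,i}\le s_i/(s_i+s_{i+1})$. So \eqref{ratio} gives $c_i/c_{i-1}\ge(s_i+s_{i+1})/(s_{i-1}+s_i)$. This is \eqref{main}, because $s_i+s_{i+1}=2\cos\frac{\pi}{2n}\sin\frac{(2i+1)\pi}{2n}$.

\item[(ii)] We can assume that $n\ge3$. Equality for the index $i$ means that $E^1_{i,i-1}=E^1_{i+1,i}=0$, and at least one of these two pairs belongs to $\Omega_n$. By Lemma \ref{maxp}, $E^1$ then vanishes on all of $\Omega_n$. Since also $E^1_{10}=0$, equality holds for every index up to $n-2$.

\item[(iii)] Let $0<\theta<\pi/(2n)$, write $[r]=\sin r\theta$, and take $c_i=[2i+1]$ for $i<n$. We claim that
\begin{equation}\label{trig}
a_{ik}=\frac{[i-k+1][i-k+2]\cdots[i+k]}{[2][4]\cdots[2k]},\qquad -1\le i\le n,\quad 0\le k\le n.
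\end{equation}
This is clear for $k=0$. It is also clear for $i\in\{-1,0\}$ and $k\ge1$, where the numerator contains $[0]$. The recurrence $a_{i+1,k}-a_{i-1,k}=c_ia_{i,k-1}$ reduces to the identity
\[
[i+k][i+k+1]-[i-k][i-k+1]=[2i+1][2k],
\]
and the claim follows. Now put $\xi_i=\sin^2((i+\frac12)\theta)$, so that $\xi_i-\xi_l=[i-l][i+l+1]$. Then $\xi_0<\cdots<\xi_n$, and the numerator in \eqref{trig} is $\prod_{l<k}(\xi_i-\xi_l)$. Thus each minor $\det A_n[I|0,\ldots,k-1]$ is a positive multiple of the Vandermonde determinant of the $\xi_i$, $i\in I$. By Theorem \ref{known} (iii), $A_n$ is TP. Its entries are polynomials in the $c_i$, so we can let $\theta\to\pi/(2n)$ and apply Lemma \ref{coef}. \qed
\end{itemize}
\end{proof}

Let $A^B_n$ be the matrix $A_n$ of the Bessel polynomials. With our numbering, Theorem 3 of \cite{DOP} states that its multipliers and diagonal pivots are
\begin{equation}\label{BDB}
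m^B_{ik}=\frac{2i(2i-1)}{(2i-k)(2i-k-1)}\quad(0\le k<i),\qquad p^B_{ii}=\prod_{l<i}(2l+1).
\end{equation}
The next result shows that every one of these numbers is a lower bound for all admissible sequences. The assumption $c_0=1$ only fixes the scale of the variable $x$.

\begin{theorem}\label{infinite}
Let $c$ be an admissible sequence with $c_0=1$. Then
\begin{itemize}
\item[(i)] the sequence $c_i/(2i+1)$ is either constant or strictly increasing;
\item[(ii)] $\mathcal{BD}(A_n)\ge\mathcal{BD}(A_n^B)$ entrywise for every $n$, and $m_{ik}>m_{ik}^B$ for all $1\le k<i$ unless $c_i=2i+1$ for all $i$;
\item[(iii)] every minor of every ladder matrix of $c$ is at least the corresponding minor of the Bessel matrix with the same nodes.
\end{itemize}
\end{theorem}

\begin{proof}
\begin{itemize}
\item[(i)] The numbers $X_{ij}$, $Y_{ij}$, $Z_{ij}$ do not depend on $n$ and are now defined for all $i$. Multiplying \eqref{Esin} by $n$ and letting $n\to\infty$, we get $jY_{ij}\ge iZ_{ij}$. Suppose that equality holds for one pair with $1\le j<i$. By Lemma \ref{maxp} with $s_k=k$ and $n$ arbitrarily large, it holds for all such pairs, and \eqref{ratio} gives $c_i=2i+1$. Otherwise,
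\begin{equation}\label{strict}
jY_{ij}>iZ_{ij},\qquad 1\le j<i.
\end{equation}
In this case $Y_{i,i-1}\ge i/(2i-1)$ and $Z_{i+1,i}<i/(2i+1)$ for $i\ge1$, and \eqref{ratio} gives $c_i/c_{i-1}>(2i+1)/(2i-1)$.

\item[(ii)] Let us first prove that
\begin{equation}\label{Xbound}
X_{ij}\le\frac{i+j-1}{i+j+1}.
\end{equation}
For $j>i$ put $X_{ij}=X_{ji}$, $Y_{ij}=Z_{ji}$ and $Z_{ij}=Y_{ji}$. This reflection interchanges \eqref{X1} and \eqref{X2}, so both formulas hold for all $i,j\ge1$. Define
\[
\mu_1=0,\qquad \mu_r=\max\{X_{ij}: i,j\ge1,\ i+j=r\}\quad(r\ge2).
\]
Fix $i,j\ge1$, and let $r=i+j$, $u=Y_{ij}/Y_{i,j-1}$ and $v=Z_{ij}/Z_{i-1,j}$. We shall repeatedly use $Y+Z=1$. By \eqref{X2} at $(i,j-1)$ and \eqref{X1} at $(i-1,j)$,
\[
u=Y_{ij}+Z_{i-1,j-1}X_{i,j-1},\qquad v=Z_{ij}+Y_{i-1,j-1}X_{i-1,j},
\]
where the second term of $u$ is absent if $j=1$ and that of $v$ is absent if $i=1$. Hence
\begin{equation}\label{step1}
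u+v\le1+\mu_{r-1}.
\end{equation}
At $(i,j)$, formulas \eqref{X1} and \eqref{X2} read
\begin{equation}\label{step2}
uZ_{i+1,j}=X_{ij}Z_{ij},\qquad vY_{i,j+1}=X_{ij}Y_{ij}.
\end{equation}
So the positive numbers $u'=uY_{i+1,j}$ and $v'=vZ_{i,j+1}$ satisfy $u'+v'=u+v-X_{ij}$. Combining \eqref{step2} with \eqref{X2} at $(i+1,j)$ and \eqref{X1} at $(i,j+1)$, we find
\[
u'X_{i+1,j}=X_{ij}Y_{i+1,j+1},\qquad v'X_{i,j+1}=X_{ij}Z_{i+1,j+1}.
\]
Adding these equalities and using \eqref{step1}, we obtain
\[
X_{ij}=u'X_{i+1,j}+v'X_{i,j+1}\le\mu_{r+1}(1+\mu_{r-1}-X_{ij}).
\]
Therefore $\mu_r(1+\mu_{r+1})\le\mu_{r+1}(1+\mu_{r-1})$ for all $r\ge2$.

Put $\eta_r=1/(1+\mu_r)\in(0,1]$. The last inequality says that $\delta_r=\eta_r(1-\eta_{r+1})$ is nondecreasing for $r\ge1$. If $\delta_r>1/4$ for some $r$, the arithmetic--geometric mean inequality gives $\eta_l-\eta_{l+1}\ge2\sqrt{\delta_r}-1>0$ for all $l\ge r$. This is impossible for a positive sequence. So $\eta_{r+1}\ge1-1/(4\eta_r)$ for all $r$. Since $\eta_1=1$, induction yields $\eta_r\ge(r+1)/(2r)$, which is \eqref{Xbound}.

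By \eqref{piv}, the pivots of $A$ are $p_{ik}=\Delta_{i+1,i-k}/\Delta_{i,i-k}$. It follows that $m_{i0}=1$ and $m_{i,k-1}/m_{ik}=X_{i,i-k}$ for $1\le k<i$. Thus
\[
m_{ik}=\prod_{l=1}^k\frac1{X_{i,i-l}}\ge\prod_{l=1}^k\frac{2i-l+1}{2i-l-1}=m^B_{ik}.
\]
If $c$ is not the Bessel sequence, then \eqref{X2} and \eqref{strict} give $X_{i,i-1}=Z_{i,i-1}/Y_{i,i-1}<(i-1)/i$, and the inequality is strict for $k\ge1$. Finally, $p_{ii}=\ell_i\ge p_{ii}^B$ by (i), and both decompositions vanish above the diagonal.

\item[(iii)] By (ii) and Section \ref{sec.aux}, each minor of $A_n$ is at least the corresponding minor of $A_n^B$. Apply the Cauchy--Binet formula to $M=VA_n^T$. \qed
\end{itemize}
\end{proof}

Let us state two consequences. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are listed in decreasing order, starting with $k=1$.

\begin{corollary}
Let $c$ be admissible with $c_0=1$. Let $M$ be one of its ladder matrices, of order $n+1$, and let $M^B$ be the Bessel matrix with the same nodes. Then, for $1\le k\le n+1$,
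\[
\prod_{l=1}^k\lambda_l(M)\ge\prod_{l=1}^k\lambda_l(M^B),\qquad \prod_{l=1}^k\sigma_l(M)\ge\prod_{l=1}^k\sigma_l(M^B).
\]
\end{corollary}
\begin{proof}
The eigenvalues of an STP matrix are positive (see \cite{A}). So the products are the spectral radius and the spectral norm of the $k$-th compound matrix. Both quantities are monotone in the entries of a nonnegative matrix. \qed
\end{proof}

\begin{corollary}\label{rigid}
If an admissible sequence satisfies $c_i=2i+1$ for two consecutive indices, then it does so for all indices. In particular, no sequence obtained by changing a finite, nonzero number of the Bessel coefficients is admissible.
\end{corollary}
\begin{proof}
Apply Theorem \ref{infinite} (i) to $(c_i/c_0)_{i\ge0}$. \qed
\end{proof}

\section{Admissible sequences}

In spite of Corollary \ref{rigid}, the class in which the Bessel sequence is extremal depends on infinitely many parameters. Let $\mathcal L$ be the set of entire functions
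\begin{equation}\label{LP}
\varphi(x)=e^{\gamma x}\prod_{k\ge1}(1+\alpha_kx),\qquad \gamma,\alpha_k\ge0,\quad\sum_k\alpha_k<\infty,
\end{equation}
that are not polynomials. The following theorem puts $\mathcal L$ in bijection with the admissible sequences.

\begin{theorem}\label{class}
\begin{itemize}
\item[(i)] A positive sequence $c$ is admissible if and only if its series is $\varphi(x)/\varphi(-x)$ for some $\varphi\in\mathcal L$. In that case $\varphi=\lim_{i\to\infty} R_i/R_i(0)$.
\item[(ii)] Every $\varphi\in\mathcal L$ arises in this way from exactly one positive sequence.
\end{itemize}
\end{theorem}

\begin{proof}
\begin{itemize}
\item[(i)] If $f(x)=\varphi(x)/\varphi(-x)$ with $\varphi\in\mathcal L$, then $(f_{r-s})$ is TP by Theorem \ref{aesw}. The left side of \eqref{hank} is one of its minors. By Theorem \ref{known} (iii) and (ii), every $A_n$ is TP.

Conversely, let $c$ be admissible. Put $Q_i=R_i/\ell_i$ and $w_i=1/(c_{i-1}c_i)$, so that
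\[
Q_0=1,\quad Q_1=1+x/c_0,\qquad Q_{i+1}=Q_i+w_ix^2Q_{i-1}\quad(i\ge1).
\]
The matrix $\widehat A=(a_{ik}/\ell_i)$ is TP, and its $(i,k)$ entry is the coefficient of $x^{i-k}$ in $Q_i$. In particular,
\[
0\le\det\widehat A[i,i+1\,|\,i-1,i]=c_0^{-2}-(w_1+\cdots+w_i),\qquad i\ge1,
\]
and so $\sum w_i<\infty$. The coefficients of $Q_i$ are nonnegative and nondecreasing in $i$, and $Q_{i+1}(x)\le(1+w_ix^2)Q_i(x)$ for $x>0$. Hence $Q_i$ converges, uniformly on compact sets, to an entire function $\varphi(x)=\sum\varphi_kx^k$. For fixed $r$ and $s$, the $(i+r,i+s)$ entry of $\widehat A$ tends to $\varphi_{r-s}$. So $(\varphi_{r-s})$ is TP. As $\varphi$ has no poles, Theorem \ref{aesw} shows that it has the form \eqref{LP}.

By the definition of $f$, we have $f(x)=\varphi(x)/\varphi(-x)$. By \eqref{toep}, $T_{jj}\ne0$ for all $j$, so $H$ has infinite rank and $f$ is not rational. Thus $\varphi\in\mathcal L$. No other function of $\mathcal L$ gives the same series, since the poles of $f$ determine the $\alpha_k$, and then $f_1$ determines $\gamma$.

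\item[(ii)] By \eqref{toep}, the numbers $T_{jj}$ determine the $\ell_j$, which proves uniqueness. For existence we use the classical ladder synthesis (cf. \cite{We}). Let $\mathcal F$ be the set of odd, real, nonrational meromorphic functions on $\mathbb C$ that are holomorphic at $0$ and are holomorphic with positive real part in $\mathrm{Re}\,x>0$.

Let $F\in\mathcal F$. The sign condition near the origin forces $F'(0)>0$. The function $1/F$ has positive real part in the half-plane, and its pole at $0$ corresponds to a point mass in its Herglotz representation. Removing this mass shows that $1/F(x)-1/(F'(0)x)$ has nonnegative real part there. This difference is odd, real, holomorphic at $0$ and nonrational, so it belongs to $\mathcal F$.

Now let $g(x)=\varphi(x)/\varphi(-x)$. This function is not rational, $g(-x)=1/g(x)$, and $|g(x)|>1$ for $\mathrm{Re}\,x>0$. Hence $F_0=(g-1)/(g+1)\in\mathcal F$. By the previous paragraph there are $c_i>0$ and $F_i\in\mathcal F$ with
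\[
1/F_i(x)=c_i/x+F_{i+1}(x),\qquad i\ge0.
\]
For this sequence, the functions $W_i(x)=R_i(-x)g(x)-R_i(x)$ satisfy the recurrence in \eqref{recR}, and $W_0=-xF_0W_{-1}$. If $W_i=-xF_iW_{i-1}$, then
\[
W_{i+1}=(c_i-x/F_i)W_i=-xF_{i+1}W_i .
\]
Since $W_0=O(x)$ and $F_i=O(x)$, we get $W_i=O(x^{2i+1})$. Therefore $g$ is the series of $c$. \qed
\end{itemize}
\end{proof}

For the Bessel sequence, the coefficient of $x^k$ in $Q_i$ is $\frac1{k!}\prod_{l<k}\frac{2i-2l}{2i-l}$ for $k\le i$. So it corresponds to $\varphi(x)=e^x$, and its series is $e^{2x}$.

\section{Reverse ladder polynomials and matrices}

\begin{definition}
For nodes $0<t_0<\cdots<t_n$, we call $M_r=(R_j(t_i))_{0\le i,j\le n}$ a \emph{reverse ladder matrix}. For $c_i=2i+1$ it is the reverse Bessel matrix of \cite{DOP}.
\end{definition}

The next lemma shows that one step of NE takes reverse ladder polynomials to reverse ladder polynomials. It is a form of the Christoffel transformation that underlies the discrete Volterra chain \cite{SZ}.

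\begin{lemma}\label{step}
Given $t>0$, define
\begin{equation}\label{dlv}
q_{-1}=t,\qquad q_i=c_i+\frac{t^2}{q_{i-1}},\qquad \widetilde c_i=\frac{c_i\,q_{i-1}}{q_i},\qquad i\ge0.
\end{equation}
Then $q_i=R_{i+1}(t)/R_i(t)$, and the reverse ladder polynomials $\widetilde R_i$ of the positive sequence $\widetilde c$ satisfy $R_{i+1}(x)-q_iR_i(x)=(x-t)\widetilde R_i(x)$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{recR}. Let $S_i=R_{i+1}-q_iR_i$, so that $S_{-1}=(x-t)/x$ and $S_0=x-t$. For $i\ge0$, \eqref{recR} and \eqref{dlv} give $S_{i+1}=x^2R_i-(t^2/q_i)R_{i+1}$. Hence
\[
S_{i+1}-x^2S_{i-1}=q_{i-1}x^2R_{i-1}-\frac{t^2}{q_i}R_{i+1}
=\frac{q_{i-1}q_i-t^2}{q_i}R_{i+1}-c_iq_{i-1}R_i=\widetilde c_iS_i,
\]
because $q_{i-1}q_i-t^2=c_iq_{i-1}$. So $S_i/(x-t)$ satisfies \eqref{recR} with $\widetilde c$ in place of $c$. \qed
\end{proof}

Let $c^{(0)}=c$, and let $q^{(k)}$ and $c^{(k+1)}$ be the sequences that \eqref{dlv} produces from $c^{(k)}$ and $t=t_k$. They give the bidiagonal decomposition of $M_r$ without any matrix product.

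\begin{theorem}\label{reverse}
Let $c_0,\ldots,c_{n-1}>0$ and $0<t_0<\cdots<t_n$. Then
\begin{itemize}
\item[(i)] $M_r$ is STP and
\begin{equation}\label{BDr}
\mathcal{BD}(M_r)_{ij}=\left\{
\begin{array}{ll}
\prod_{l=1}^{j}\frac{t_i-t_{i-l}}{t_{i-1}-t_{i-1-l}}, & \text{if } i>j,\\[1.5mm]
\prod_{l=1}^{i}(t_i-t_{i-l}), & \text{if } i=j,\\[1.5mm]
q^{(i)}_{j-i-1}, & \text{if } i<j;
\end{array}\right.
\end{equation}
\item[(ii)] Algorithm \ref{alg} computes $\mathcal{BD}(M_r)$ to HRA in $O(n^2)$ arithmetic operations;
\item[(iii)] any straight-line algorithm that computes $\mathcal{BD}(M_r)$ from arbitrary nodes uses at least $n(n-1)/2$ arithmetic operations, even for fixed $c$.
\end{itemize}
\end{theorem}

\begin{proof}
\begin{itemize}
\item[(i)] Since $R_j$ is monic of degree $j$, the minors of $M_r$ with initial columns are Vandermonde determinants. By \eqref{piv}, the pivots of $M_r$ are $p_{ij}=\prod_{l=1}^j(t_i-t_{i-l})>0$. This gives \eqref{BDr} for $i\ge j$.

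Let $R^{(k)}_i$ be the reverse ladder polynomials of $c^{(k)}$. We claim that, after $k$ steps of the NE of $M_r^T$, row $k+i$ holds the values at the nodes of $R^{(k)}_i(x)\prod_{l<k}(x-t_l)$, for $0\le i\le n-k$. This is true for $k=0$. If it is true for $k$, the pivots in column $k$ are positive. By Lemma \ref{step}, the multiplier of row $k+i+1$ is $q_i^{(k)}$ and the claim is true for $k+1$. This proves the rest of \eqref{BDr}, and $M_r$ is STP by Theorem \ref{known} (iv).

\item[(ii)] The algorithm evaluates \eqref{dlv} and \eqref{BDr} with two double loops, and it only subtracts nodes.

\item[(iii)] For $1\le j<i\le n$, the $(i,j)$ entry depends on $t_i$ and $t_{i-j-1}$, and on no node with an index outside that range. These $n(n-1)/2$ rational functions are distinct from each other and from the inputs, so each one needs its own operation. \qed
\end{itemize}
\end{proof}

\begin{algorithm}[!h]
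\caption{Bidiagonal decomposition of a reverse ladder matrix}\label{alg}
\begin{algorithmic}
\Require $c_0,\ldots,c_{n-1}>0$ and $0<t_0<\cdots<t_n$
\Ensure $B=\mathcal{BD}(M_r)$ to HRA
\For{$i=0:n$}
  \State $p(i,0)=1$
  \For{$j=0:i-1$}
    \State $B(i,j)=p(i,j)/p(i-1,j)$;\quad $p(i,j+1)=p(i,j)\,(t_i-t_{i-j-1})$
  \EndFor
  \State $B(i,i)=p(i,i)$
\EndFor
\For{$k=0:n-1$}
  \State $q=t_k$
  \For{$i=0:n-k-1$}
    \State $z=c_i+t_k^2/q$;\quad $c_i=c_i\,q/z$;\quad $q=z$;\quad $B(k,k+i+1)=z$
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Consequently, the HRA computations listed in Section \ref{sec.aux} are available for every reverse ladder matrix. The saving concerns the construction of the decomposition, since the eigenvalue and singular value algorithms of \cite{K} remain cubic. We do not obtain a quadratic construction for the Bessel matrices themselves.

\section{Examples}

Let us first illustrate Theorem \ref{finite} with $n=3$. The bounds \eqref{main} are $c_1\ge2c_0$ and $c_2\ge c_1/2$. Both are attained by $c=(1,2,1)$, whose coefficient matrix
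\[
A_3=\begin{pmatrix}1&0&0&0\\1&1&0&0\\1&2&2&0\\1&2&2&2\end{pmatrix}
\]
is TP. The bounds are not sufficient for total positivity. Indeed, $c=(1,4,2)$ satisfies them, while $\Delta_{42}=c_2-c_1+c_0=-1$.

The second example shows that an exponentially small change of the Bessel coefficients can already be detected in order $n+1$. Let $n\ge4$ and $\varepsilon=2^{-n}$. The polynomials $B_i(x)+\varepsilon(-1)^iB_i(-x)$ satisfy the three-term relation of the $B_i$. Divided by their values at $0$, they are the ladder polynomials of
\[
c_i=(2i+1)\left(\frac{1+\varepsilon}{1-\varepsilon}\right)^{(-1)^i}.
\]
Since the series of the Bessel sequence is $e^{2x}$, the series of $c$ is
\[
f(x)=\frac{e^{2x}+\varepsilon}{1+\varepsilon e^{2x}}=\varepsilon+(1-\varepsilon^2)\sum_{l\ge1}(-\varepsilon)^{l-1}e^{2lx}.
\]
So $f_{n+1}$ is a positive multiple of $\sum_{l\ge1}(-\varepsilon)^{l-1}l^{n+1}$. The terms of this sum alternate in sign and decrease in modulus from $l=2$ on. Hence the sum is at most $1-2+3(3/4)^n<0$. By \eqref{toep}, the minor $\Delta_{n+1,1}$ of $A_n$ is negative, and $(P_0,\ldots,P_n)$ is not TP. For $n=54$, the relative change in the coefficients is about the unit roundoff of double precision. By Theorem \ref{reverse}, the reverse ladder matrices of the same sequence are all STP.

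Finally, consider the reverse Bessel matrix with nodes $1,2,3,4$. Starting from $c=(1,3,5)$, Algorithm \ref{alg} uses the coefficients $(1/2,12/7)$ in its second pass and $2/5$ in its third pass. It returns
\[
\mathcal{BD}(M_r)=\begin{pmatrix}1&\ 2&\ 7/2&\ 37/7\\1&\ 1&\ 5/2&\ 116/35\\1&\ 1&\ 2&\ 17/5\\1&\ 1&\ 1&\ 6\end{pmatrix}.
\]

\end{document}
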